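\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cz}{\mathcal Z}
\newcommand{\cs}{\mathcal S}
\newcommand{\cf}{\mathcal F}
\newcommand{\ch}{\mathcal H}
\newcommand{\E}{\mathbb E}
\newcommand{\hsic}{\mathrm{HSIC}}
\newcommand{\mmd}{\mathrm{MMD}}

\title{A Single-Witness Route to the Equivalence of HSIC\\ and the Conditional MMD Integral}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The dependence of a representation on a continuous sensitive attribute can be measured jointly, by the Hilbert--Schmidt independence criterion (HSIC), or conditionally, by an average of squared maximum mean discrepancies (MMD). Ni and Huo showed that the two measures are equivalent up to a spectral tail. Their proof computes HSIC as an infinite series through a Mercer expansion. We prove the same theorem, with the same constants, by applying the Cauchy--Schwarz inequality to one test function: the projected conditional deviation itself. Every sum in the proof is finite, and no spectral or Mercer theorem is used. The argument extends to subspaces that are not spanned by eigenfunctions, and it contains their finite-sample demographic-parity bound as a special case. Separately, we give a direct proof of their uniform concentration bound, with a correction to its dependence on the scale of the kernels.
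\end{abstract}

\section{Introduction}

A representation $Z$ is fair with respect to a sensitive attribute $S$ when the two are independent. For continuous $S$, departures from independence are measured in two ways. Conditional criteria compare $P_{Z\mid S=s}$ with $P_Z$ and average over $s$ \citep{jiang,kong}. Joint criteria, such as HSIC \citep{gretton05}, compare $P_{Z,S}$ with $P_Z\otimes P_S$, and can be estimated without smoothing over $s$.

The main theorem of \citet[Theorem~4.5]{nihuo26} makes the relation between the two quantitative:
\begin{equation}\label{eq:main}
\frac{1}{\kappa_\cs}\,\hsic(Z,S)
\;\le\;\E\bigl[\mmd^2_{k_\cz}(P_{Z\mid S},P_Z)\bigr]
\;\le\;\frac{1}{\lambda_m}\,\hsic(Z,S)+\rho_m^2 .
\end{equation}
Here $\kappa_\cs$ bounds the kernel on $S$, and $\lambda_m$ is the $m$-th eigenvalue of its integral operator. The tail $\rho_m$ bounds the part of the conditional deviation $\Delta(s)=\mu_{Z\mid S=s}-\mu_Z$ that the first $m$ eigenfunctions miss. The substance is in the second inequality. Its original proof expands the kernel over its whole spectrum, carries the expansion through a Hilbert-space-valued expectation to obtain a series for HSIC, and then discards all but $m$ terms.

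We observe that HSIC need not be computed. It is a squared norm, the second inequality asks only for a lower bound on it, and one test vector suffices to bound a norm from below. The projection $P_m\Delta$, read as a function of $(z,s)$, is such a vector. Its expectations under the joint and product laws differ by $\|P_m\Delta\|_2^2$, and its norm in the product kernel space is at most $\lambda_m^{-1/2}\|P_m\Delta\|_2$. Cauchy--Schwarz and Pythagoras then give the inequality.

\subsection{Summary of Contributions}

\paragraph{A proof with one witness.}
We prove \eqref{eq:main} in full from the definitions (Theorem~\ref{thm:main}). The proof uses conditioning, the reproducing property, and the inequalities of Jensen and Cauchy--Schwarz. It is contained in \S\ref{sec:equiv} and needs nothing from the appendices.

\paragraph{One argument for the population and the sample.}
The same proof applies to any finite-dimensional subspace on which the $L^2$ norm dominates a multiple of the kernel norm (Corollary~\ref{cor:subspace}). It also gives both demographic-parity bounds of Ni and Huo, who prove the finite-sample one separately (Corollaries~\ref{cor:gdp} and~\ref{cor:sample}).

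\paragraph{A direct uniform bound.}
Independently of the above, we derive uniform concentration of empirical HSIC from three textbook inequalities (Theorem~\ref{thm:uniform}). Ni and Huo import this result from a general theory of two-sample statistics.

\section{Preliminaries and the Two Criteria}\label{sec:prelim}

Both criteria in \eqref{eq:main} are squared Hilbert-space norms. This section names the two vectors involved.

\subsection{Kernels and mean embeddings}

Let $(Z,S)$ be a random pair in $\cz\times\cs$. Let $k_\cz$ and $k_\cs$ be measurable positive semidefinite kernels with $k_\cz(z,z)\le\kappa_\cz$ and $k_\cs(s,s)\le\kappa_\cs$. They need not be characteristic. Their reproducing kernel Hilbert spaces (RKHSs) are $\cf_\cz$ and $\cf_\cs$, with feature maps $\phi_\cz(z)=k_\cz(z,\cdot)$ and $\phi_\cs(s)=k_\cs(s,\cdot)$. The RKHS of the product kernel is $\cf_\cz\otimes\cf_\cs$. In it, the functions $(f\otimes g)(z,s)=f(z)g(s)$ span a dense subspace, and $\langle f\otimes g,f'\otimes g'\rangle=\langle f,f'\rangle\langle g,g'\rangle$. The mean embeddings are
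\[
\mu_Z=\E\phi_\cz(Z),\quad \mu_S=\E\phi_\cs(S),\quad
\mu_{Z,S}=\E[\phi_\cz(Z)\otimes\phi_\cs(S)],\quad
\mu_{Z\mid S}=\E[\phi_\cz(Z)\mid S].
\]
As in \citet{nihuo26}, these are Bochner integrals, so the feature maps are understood to be strongly measurable, and expectations commute with inner products. Unmarked norms and inner products are those of the relevant RKHS. We write $\|\cdot\|_2$ for the norm of $L^2(P_S)$ or $L^2(P_S;\cf_\cz)$.

\subsection{The joint and conditional criteria}

Define the joint and conditional deviations by
\[
D:=\mu_{Z,S}-\mu_Z\otimes\mu_S,\qquad \Delta(s):=\mu_{Z\mid S=s}-\mu_Z .
\]
The MMD between two laws is the distance between their embeddings, so the two criteria are
\[
\hsic(Z,S)=\|D\|^2,\qquad
\E\bigl[\mmd^2_{k_\cz}(P_{Z\mid S},P_Z)\bigr]=\|\Delta\|_2^2 .
\]
The second is finite because $\|\Delta(S)\|\le2\sqrt{\kappa_\cz}$. The integral operator of $k_\cs$ on $L^2(P_S)$ is $(T_Su)(s)=\E[k_\cs(s,S)u(S)]$.

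\section{The Projected Deviation: A Witness for the Equivalence}\label{sec:witness}

Testing $D$ against a projection of $\Delta$ shows that HSIC controls that projection. \S\ref{sec:equiv} uses this to prove the equivalence, and \S\ref{sec:gdp} draws the consequences for demographic parity.

\subsection{The two-sided comparison}\label{sec:equiv}

\begin{theorem}[Spectral equivalence; Theorem~4.5 of Ni and Huo]\label{thm:main}
In the setting of Section~\ref{sec:prelim}, let $\psi_1,\dots,\psi_m$ be eigenfunctions of $T_S$, orthonormal in $L^2(P_S)$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_m>0$. Let
\[
P_mu:=\sum_{j=1}^m\psi_j\,\E[\psi_j(S)u(S)]
\]
be the associated orthogonal projection, for real-valued or $\cf_\cz$-valued $u$. If $\|(I-P_m)\Delta\|_2^2\le\rho_m^2$, then
\[
\frac{1}{\kappa_\cs}\,\hsic(Z,S)
\;\le\;\E\bigl[\mmd^2_{k_\cz}(P_{Z\mid S},P_Z)\bigr]
\;\le\;\frac{1}{\lambda_m}\,\hsic(Z,S)+\rho_m^2 .
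\]
\end{theorem}

\begin{proof}
We have
\begin{equation}\label{eq:tower}
D=\E[\Delta(S)\otimes\phi_\cs(S)],
\end{equation}
because, by conditioning on $S$, both sides have inner product $\operatorname{Cov}(f(Z),g(S))$ with every $f\otimes g$. Jensen's inequality gives the lower bound:
\[
\|D\|^2\le\E\bigl[\|\Delta(S)\|^2k_\cs(S,S)\bigr]\le\kappa_\cs\|\Delta\|_2^2 .
\]

For the upper bound, the eigenvalue equation says that $\psi_j$ agrees almost everywhere with $\lambda_j^{-1}\E[\psi_j(S)\phi_\cs(S)]\in\cf_\cs$. Take this version of $\psi_j$. By the reproducing property,
\begin{equation}\label{eq:orth}
\langle\psi_i,\psi_j\rangle=\lambda_j^{-1}\,\E[\psi_i(S)\psi_j(S)]=\lambda_j^{-1}\,\mathbf 1\{i=j\}.
\end{equation}
Put $a_j:=\E[\psi_j(S)\Delta(S)]$ and take the witness $w:=\sum_{j=1}^m a_j\otimes\psi_j$. By \eqref{eq:tower} and \eqref{eq:orth} respectively,
\[
\langle D,w\rangle=\sum_{j=1}^m\|a_j\|^2=\|P_m\Delta\|_2^2,
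\qquad
\|w\|^2=\sum_{j=1}^m\frac{\|a_j\|^2}{\lambda_j}\le\frac{\|P_m\Delta\|_2^2}{\lambda_m}.
\]
The Cauchy--Schwarz inequality $\langle D,w\rangle^2\le\|D\|^2\|w\|^2$ therefore yields
\begin{equation}\label{eq:proj}
\|P_m\Delta\|_2^2\le\lambda_m^{-1}\|D\|^2 .
\end{equation}
Hence $\|\Delta\|_2^2=\|P_m\Delta\|_2^2+\|(I-P_m)\Delta\|_2^2\le\lambda_m^{-1}\|D\|^2+\rho_m^2$.
\end{proof}

\begin{remark}[Relation to the original proof]
Identity \eqref{eq:tower} is also the starting point of \citet{nihuo26}, and our lower bound is their argument with two convexity steps merged. The upper bound is where the proofs differ. Their Appendix~A.9 uses that $T_S$ is positive, self-adjoint and trace class, takes its full eigensystem, and substitutes the Mercer expansion of $k_\cs$ into \eqref{eq:tower}. That expansion is given in $L^2(P_S\otimes P_S)$, whereas HSIC is an RKHS norm, so the substitution involves both \eqref{eq:orth} and a passage between two modes of convergence. Of these ingredients, the witness needs only \eqref{eq:orth}, and only for the $m$ functions named in the statement.
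\end{remark}

The eigenvalue equation served only to bound the RKHS norm of the witness. Any other comparison of the two norms can take its place.

\begin{corollary}[Equivalence without eigenfunctions]\label{cor:subspace}
Let $V\subset\cf_\cs$ be a finite-dimensional subspace, and let $\lambda>0$ satisfy $\lambda\|g\|^2\le\|g\|_2^2$ for all $g\in V$. Let $P_V$ be the $L^2(P_S)$ projection onto $V$, extended to $\cf_\cz$-valued functions as above. Then
\[
\|\Delta\|_2^2\le\lambda^{-1}\hsic(Z,S)+\|(I-P_V)\Delta\|_2^2 .
\]
\end{corollary}

The proof is in Appendix~\ref{app:subspace}.

\subsection{Consequences for demographic parity}\label{sec:gdp}

Inequality \eqref{eq:proj} passes to every prediction head $f\in\cf_\cz$. Write $m_f(s):=\E[f(Z)\mid S=s]-\E f(Z)$. The generalized demographic-parity gap of \citet{jiang} is $\Delta_{\mathrm{GDP}}(f):=\E|m_f(S)|$.

\begin{corollary}[Population gap; Corollary~4.6 of Ni and Huo]\label{cor:gdp}
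In the setting of Theorem~\ref{thm:main}, every $f\in\cf_\cz$ satisfies
\[
\|P_mm_f\|_2^2\le\frac{\|f\|^2}{\lambda_m}\hsic(Z,S),
\qquad
\Delta_{\mathrm{GDP}}(f)^2\le\frac{\|f\|^2}{\lambda_m}\hsic(Z,S)+\|(I-P_m)m_f\|_2^2 .
\]
\end{corollary}

The finite-sample bound is the case in which the sensitive variable is the sample index. Given $(Z_i,S_i)_{i=1}^n$, let $K$ and $L$ be the Gram matrices of $k_\cz$ and $k_\cs$, and set
\[
H=I_n-n^{-1}\mathbf 1\mathbf 1^\top,\qquad \widetilde K=HKH,\qquad \widetilde L=HLH,\qquad
\widehat{\hsic}_n=n^{-2}\operatorname{tr}(\widetilde K\widetilde L).
\]

\begin{corollary}[Empirical gap; Theorem~4.7 of Ni and Huo]\label{cor:sample}
Let $e_1,\dots,e_m\in\mathbb R^n$ be orthonormal eigenvectors of $n^{-1}\widetilde L$ with eigenvalues $\hat\lambda_1\ge\dots\ge\hat\lambda_m>0$. For $f\in\cf_\cz$, let $\widehat m_f$ be the orthogonal projection of the centered vector $H(f(Z_i))_{i=1}^n$ onto their span. Then
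\[
\Bigl(\frac1n\sum_{i=1}^n|(\widehat m_f)_i|\Bigr)^2
\le\frac1n\sum_{i=1}^n(\widehat m_f)_i^2
\le\frac{\|f\|^2}{\hat\lambda_m}\,\widehat{\hsic}_n .
\]
\end{corollary}

The proofs are in Appendices~\ref{app:gdp} and~\ref{app:sample}.

\section{Empirical HSIC: A Direct Train-to-Population Bound}\label{sec:uniform}

To use Theorem~\ref{thm:main} for a learned encoder, one needs empirical HSIC to be accurate over the whole encoder class. This also has a direct proof. The encoder does not act on $S$, so the sensitive features can be centered at their true mean at a cost that is uniform over encoders. What remains is a $U$-statistic of order two.

Let $(X_i,S_i)_{i=1}^n$ be i.i.d.\ copies of $(X,S)$, and let $\ch$ be a class of encoders with values in $\cz\subseteq\mathbb R^d$. Write $\hsic(h)$ and $\widehat{\hsic}_n(h)$ for the criteria at $Z=h(X)$. The Gaussian complexity of the class is
\[
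\mathcal G_n(\ch):=\E\sup_{h\in\ch}\frac1n\sum_{i=1}^n\xi_i^\top h(X_i),
\]
where the $\xi_i\sim\mathcal N(0,I_d)$ are independent of each other and of the sample. Suprema over $\ch$ are assumed measurable, and $|\cdot|$ is the Euclidean norm.

\begin{theorem}[Uniform concentration]\label{thm:uniform}
Suppose $\|\phi_\cz(z)-\phi_\cz(z')\|\le\ell_\cz|z-z'|$ for all $z,z'$, and put $\nu:=\kappa_\cz\kappa_\cs$. For $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\sup_{h\in\ch}\bigl|\widehat{\hsic}_n(h)-\hsic(h)\bigr|
\le6\sqrt2\,\nu\sqrt{\frac{\log(2/\delta)}{n}}+\frac{2\nu}{\sqrt n}+\frac{3\nu}{n}
+24\sqrt{\pi\kappa_\cz}\,\kappa_\cs\ell_\cz\,\mathcal G_n(\ch).
\]
\end{theorem}

The proof is in Appendix~\ref{app:uniform}.

\begin{remark}[Constants and kernel scale]\label{rem:scale}
\citet[Theorem~5.1]{nihuo26} assume also that $\phi_\cs$ is $\ell_\cs$-Lipschitz, and state the bound
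\begin{equation}\label{eq:theirs}
8\sqrt2\,\nu\sqrt{\frac{\log(2/\delta)}{n}}+\frac{4\nu}{n}
+48\sqrt\pi\,\max\{\kappa_\cz\ell_\cs,\kappa_\cs\ell_\cz\}\,\mathcal G_n(\ch).
\end{equation}
Since $2\le2\sqrt{2\log2}$, Theorem~\ref{thm:uniform} implies this bound whenever $\kappa_\cz\le4$, and in particular for normalized kernels. For kernels of arbitrary scale, \eqref{eq:theirs} can fail, because its last term does not scale as HSIC does. Appendix~\ref{app:scale} gives an example. The rate in $n$ is unaffected.
\end{remark}

\section{Related Work}

\paragraph{Joint and conditional criteria.}
HSIC is due to \citet{gretton05} and was used as a fairness penalty by \citet{perez}. Averaged conditional discrepancies appear in fairness \citep{jiang,kong} and in sensitivity analysis, where \citet{daveiga} studies MMD-based and HSIC-based indices. The statements of Theorem~\ref{thm:main} and Corollaries~\ref{cor:gdp} and~\ref{cor:sample} belong to \citet{nihuo26}, whose proofs are the only earlier ones we know.

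\paragraph{Witness functions and kernel spectra.}
The ingredients of our proof are classical. Bounding an MMD from below by a test function is built into its variational definition \citep{gretton12}. Relation \eqref{eq:orth} is standard; see \citet{cucker} and \citet{steinwart}, the latter also for the convergence of Mercer expansions on general domains. Expanding a squared MMD over the spectrum is common in the analysis of kernel tests, for example in \citet{gerber}. What we add is the choice of $P_m\Delta$ as the witness, which makes the expansion unnecessary here.

\paragraph{Uniform bounds.}
Ni and Huo obtain \eqref{eq:theirs} from \citet{nihuo24}, which builds on the symmetrization theory for nonlinear statistics of \citet{maurer}. We use instead the blocking device of \citet{hoeffding}, in the way \citet{clemencon} apply it to suprema of $U$-statistics. \citet{greenfeld} earlier reduced uniform convergence of an HSIC loss to a problem about pairs of observations.

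\section{Discussion}

\paragraph{The witness view.}
HSIC controls a projection of the conditional deviation whenever that projection has small RKHS norm relative to its $L^2$ norm. The factor $\lambda_m^{-1}$ bounds the squared ratio of these norms on the span of $\psi_1,\dots,\psi_m$. The proof does not produce the exact series for HSIC that the Mercer argument gives, and the equivalence does not require it.

\paragraph{Open question.}
Corollary~\ref{cor:subspace} lets the subspace be adapted to $\Delta$, trading the constant $\lambda^{-1}$ against the tail. We do not address how to make that choice from data.

\appendix

\section{Proofs}

This appendix proves the corollaries and the results of Section~\ref{sec:uniform}.

\subsection{Proof of Corollary~\ref{cor:subspace} (Equivalence without eigenfunctions)}\label{app:subspace}

By hypothesis, the $L^2(P_S)$ inner product is positive definite on $V$. So $V$ has a basis $\psi_1,\dots,\psi_m$ that is orthonormal in $L^2(P_S)$ and orthogonal in $\cf_\cs$, and this basis satisfies $\|\psi_j\|^2\le\lambda^{-1}$. Define $w$ as in the proof of Theorem~\ref{thm:main}. Then $\langle D,w\rangle=\|P_V\Delta\|_2^2$ and $\|w\|^2\le\lambda^{-1}\|P_V\Delta\|_2^2$. Cauchy--Schwarz and Pythagoras conclude as before. \qed

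\subsection{Proof of Corollary~\ref{cor:gdp} (Population gap)}\label{app:gdp}

Since $m_f(s)=\langle f,\Delta(s)\rangle$, we have $(P_mm_f)(s)=\langle f,(P_m\Delta)(s)\rangle$. Thus $\|P_mm_f\|_2\le\|f\|\,\|P_m\Delta\|_2$, and \eqref{eq:proj} gives the first inequality. The second follows from
\[
(\E|m_f(S)|)^2\le\|m_f\|_2^2=\|P_mm_f\|_2^2+\|(I-P_m)m_f\|_2^2 .
\]
This proves both claims. \qed

\subsection{Proof of Corollary~\ref{cor:sample} (Empirical gap)}\label{app:sample}

The first inequality is Jensen's. For the second, fix the sample and let $J$ be uniform on $\{1,\dots,n\}$. Consider the pair $(Z_J,J)$ with sensitive kernel $(i,j)\mapsto\widetilde L_{ij}$. Its integral operator is $n^{-1}\widetilde L$, with orthonormal eigenfunctions $\sqrt n\,e_j$, and $P_mm_f=\widehat m_f$. Its conditional deviation is $\Delta(i)=\phi_\cz(Z_i)-n^{-1}\sum_j\phi_\cz(Z_j)$, so $\langle\Delta(i),\Delta(j)\rangle=\widetilde K_{ij}$. By \eqref{eq:tower},
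\[
\hsic(Z_J,J)=n^{-2}\sum_{i,j}\widetilde K_{ij}\widetilde L_{ij}=\widehat{\hsic}_n .
\]
The claim is now the first inequality of Corollary~\ref{cor:gdp} for this pair. \qed

\subsection{Proof of Theorem~\ref{thm:uniform} (Uniform concentration)}\label{app:uniform}

We use facts (F1)--(F3) of Appendix~\ref{app:facts}. Let $\hat\mu_h$ and $\hat\mu_S$ be the sample means of $\phi_\cz(h(X_i))$ and $\phi_\cs(S_i)$, and set
\[
W_i^h:=\phi_\cz(h(X_i))\otimes(\phi_\cs(S_i)-\mu_S),\qquad
\widehat D_h:=\frac1n\sum_i\phi_\cz(h(X_i))\otimes\phi_\cs(S_i)-\hat\mu_h\otimes\hat\mu_S .
\]
Then $\hsic(h)=\|\E W_1^h\|^2$ and $\widehat{\hsic}_n(h)=\|\widehat D_h\|^2$. Because $\E\|\phi_\cs(S)-\mu_S\|^2\le\kappa_\cs$, we have $\E\sup_h\|W_1^h\|^2\le\nu$. Hence $\hsic(h)\le\nu$, and the same bound for the empirical law gives $\|\widehat D_h\|^2\le\nu$. This settles $n=1$, so assume $n\ge2$. For $\sigma=\pm1$, put
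\[
\Phi_\sigma:=\sup_{h}\sigma\bigl(\widehat{\hsic}_n(h)-\hsic(h)\bigr).
\]

\paragraph{Step 1: Reduction to a $U$-statistic.}
The mean $\overline W_h:=n^{-1}\sum_iW_i^h$ equals $\widehat D_h+\hat\mu_h\otimes(\hat\mu_S-\mu_S)$. The last term has norm at most $R:=\sqrt{\kappa_\cz}\,\|\hat\mu_S-\mu_S\|$, and $\E R^2\le\nu/n$. Therefore
\[
\E\sup_h\bigl|\|\overline W_h\|^2-\|\widehat D_h\|^2\bigr|
\le\E\bigl[2\sqrt\nu R+R^2\bigr]\le\frac{2\nu}{\sqrt n}+\frac{\nu}{n}.
\]
The statistic $U_h:=\frac1{n(n-1)}\sum_{i\ne j}\langle W_i^h,W_j^h\rangle$ has mean $\hsic(h)$, and
\[
\|\overline W_h\|^2-\hsic(h)=\frac{n-1}{n}(U_h-\E U_h)
+\frac1n\Bigl(\frac1n\sum_i\|W_i^h\|^2-\hsic(h)\Bigr).
\]
The expected supremum of the absolute value of the last term is at most $2\nu/n$. Since $\E\sup_h\sigma(U_h-\E U_h)\ge0$, it follows that
\begin{equation}\label{eq:step1}
\E\Phi_\sigma\le\frac{2\nu}{\sqrt n}+\frac{3\nu}{n}+\E\sup_h\sigma(U_h-\E U_h).
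\end{equation}

\paragraph{Step 2: Independent pairs.}
Let $q:=\lfloor n/2\rfloor\ge n/3$. For $i\le q$, write
\[
F_i(h):=\langle W_{2i-1}^h,W_{2i}^h\rangle=c_i\,k_\cz\bigl(h(X_{2i-1}),h(X_{2i})\bigr),
\]
where $c_i$ does not depend on $h$ and $|c_i|\le4\kappa_\cs$. The statistic $U_h$ is the average of $q^{-1}\sum_iF_i(h)$ over all reorderings of the sample. Convexity of the supremum and (F1) give
\[
\E\sup_h\sigma(U_h-\E U_h)\le\frac{\sqrt{2\pi}}{q}\,\E\sup_h\sum_{i=1}^q\gamma_iF_i(h),
\]
with independent standard normal $\gamma_i$, whose symmetry absorbs $\sigma$. The kernel $k_\cz$ is $\sqrt{\kappa_\cz}\,\ell_\cz$-Lipschitz in each argument. So, with $C:=4\sqrt{2\kappa_\cz}\,\kappa_\cs\ell_\cz$,
\[
\sum_{i=1}^q\bigl(F_i(h)-F_i(h')\bigr)^2\le C^2\sum_{j=1}^n|h(X_j)-h'(X_j)|^2 .
\]
Given the sample, apply (F2) to the processes $\sum_i\gamma_iF_i(h)$ and $C\sum_j\xi_j^\top h(X_j)$. This yields
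\begin{equation}\label{eq:step2}
\E\sup_h\sigma(U_h-\E U_h)\le\frac{\sqrt{2\pi}\,Cn}{q}\,\mathcal G_n(\ch)
\le24\sqrt{\pi\kappa_\cz}\,\kappa_\cs\ell_\cz\,\mathcal G_n(\ch).
\end{equation}

\paragraph{Step 3: Bounded differences.}
Replacing one observation moves the two terms of $\widehat D_h$ by at most $2\sqrt\nu/n$ and $4\sqrt\nu/n$. Since $\|\widehat D_h\|\le\sqrt\nu$ for every sample, $\Phi_\sigma$ changes by at most $12\nu/n$. By (F3), with probability at least $1-\delta/2$,
\[
\Phi_\sigma\le\E\Phi_\sigma+6\sqrt2\,\nu\sqrt{\log(2/\delta)/n}.
\]
Insert \eqref{eq:step1} and \eqref{eq:step2}, and take a union bound over the two signs. \qed

\subsection{The example in Remark~\ref{rem:scale}}\label{app:scale}

Let $X=S$ be uniform on $[0,1]$, and let both kernels be $c^2e^{-(x-y)^2/2}$. Then one may take $\kappa_\cz=\kappa_\cs=c^2$ and $\ell_\cz=\ell_\cs=c$. Let $\ch$ consist of the maps $h_A(x)=x\,\mathbf 1\{x\notin A\}$ for finite $A\subset[0,1]$, so that $\mathcal G_n(\ch)\le1$.

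Each $h_A(X)$ equals $S$ almost surely, so $\hsic(h_A)=c^4\eta$ for an absolute constant $\eta>0$. When $A$ contains the sample, $\widehat{\hsic}_n(h_A)=0$. The uniform deviation is therefore always at least $c^4\eta$. Fix $\delta$, and choose $n$ so that the first two terms of \eqref{eq:theirs} sum to at most $c^4\eta/2$; this choice does not depend on $c$. The third term is at most $48\sqrt\pi\,c^3$. For large $c$, the bound \eqref{eq:theirs} is thus violated with probability one.

\section{Standard Inequalities}\label{app:facts}

The following facts are used only in Appendix~\ref{app:uniform}.

\begin{itemize}
\item[(F1)] \emph{Gaussian symmetrization} \citep[see, e.g.,][Eq.~(1)]{maurer}. Let $Y_1,\dots,Y_q$ be i.i.d., and let $\gamma_1,\dots,\gamma_q$ be independent standard normals, independent of the $Y_i$. For a uniformly bounded class of real functions $F$,
\[
\E\sup_F\sum_i\bigl(F(Y_i)-\E F(Y_i)\bigr)\le\sqrt{2\pi}\;\E\sup_F\sum_i\gamma_iF(Y_i).
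\]
\item[(F2)] \emph{Sudakov--Fernique inequality} \citep[Ch.~13]{blm}. If centered separable Gaussian processes satisfy $\E(G_t-G_u)^2\le\E(G'_t-G'_u)^2$ for all $t,u$, then $\E\sup_tG_t\le\E\sup_tG'_t$.
\item[(F3)] \emph{McDiarmid's inequality} \citep[Ch.~6]{blm}. Suppose a function $\Phi$ of $n$ independent variables changes by at most $b$ when any one variable is replaced. Then, for $\alpha\in(0,1)$, $\Phi\le\E\Phi+b\sqrt{n\log(1/\alpha)/2}$ with probability at least $1-\alpha$.
\end{itemize}

\begin{thebibliography}{99}

\bibitem[Boucheron et~al.(2013)]{blm}
S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}. Oxford University Press, 2013.

\bibitem[Cl\'emen\c{c}on et~al.(2008)]{clemencon}
S.~Cl\'emen\c{c}on, G.~Lugosi, and N.~Vayatis. Ranking and empirical minimization of $U$-statistics. \emph{Annals of Statistics}, 36:844--874, 2008.

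\bibitem[Cucker and Smale(2002)]{cucker}
F.~Cucker and S.~Smale. On the mathematical foundations of learning. \emph{Bulletin of the American Mathematical Society}, 39:1--49, 2002.

\bibitem[Da~Veiga(2021)]{daveiga}
S.~Da~Veiga. Kernel-based ANOVA decomposition and Shapley effects: application to global sensitivity analysis. arXiv:2101.05487, 2021.

\bibitem[Gerber et~al.(2023)]{gerber}
P.~R. Gerber, T.~Jiang, Y.~Polyanskiy, and R.~Sun. Kernel-based tests for likelihood-free hypothesis testing. arXiv:2308.09043, 2023.

\bibitem[Greenfeld and Shalit(2020)]{greenfeld}
D.~Greenfeld and U.~Shalit. Robust learning with the Hilbert--Schmidt independence criterion. In \emph{ICML}, 2020. arXiv:1910.00270.

\bibitem[Gretton et~al.(2005)]{gretton05}
A.~Gretton, O.~Bousquet, A.~Smola, and B.~Sch\"olkopf. Measuring statistical dependence with Hilbert--Schmidt norms. In \emph{Algorithmic Learning Theory}, 2005.

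\bibitem[Gretton et~al.(2012)]{gretton12}
A.~Gretton, K.~Borgwardt, M.~Rasch, B.~Sch\"olkopf, and A.~Smola. A kernel two-sample test. \emph{Journal of Machine Learning Research}, 13:723--773, 2012.

\bibitem[Hoeffding(1963)]{hoeffding}
W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem[Jiang et~al.(2022)]{jiang}
Z.~Jiang, X.~Han, C.~Fan, F.~Yang, A.~Mostafavi, and X.~Hu. Generalized demographic parity for group fairness. In \emph{ICLR}, 2022.

\bibitem[Kong et~al.(2025)]{kong}
I.~Kong, K.~Kim, and Y.~Kim. Fair representation learning for continuous sensitive attributes using expectation of integral probability metrics. \emph{IEEE Transactions on Pattern Analysis and Machine Intelligence}, 2025.

\bibitem[Maurer and Pontil(2019)]{maurer}
A.~Maurer and M.~Pontil. Uniform concentration and symmetrization for weak interactions. In \emph{COLT}, 2019. arXiv:1902.01911.

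\bibitem[Ni and Huo(2024)]{nihuo24}
Y.~Ni and X.~Huo. A uniform concentration inequality for kernel-based two-sample statistics. arXiv:2405.14051, 2024.

\bibitem[Ni and Huo(2026)]{nihuo26}
Y.~Ni and X.~Huo. A joint-distribution route to fair representations with continuous sensitive attributes. arXiv:2608.10470, 2026.

\bibitem[P\'erez-Suay et~al.(2017)]{perez}
A.~P\'erez-Suay, V.~Laparra, G.~Mateo-Garc\'ia, J.~Mu\~noz-Mar\'i, L.~G\'omez-Chova, and G.~Camps-Valls. Fair kernel learning. In \emph{ECML PKDD}, 2017.

\bibitem[Steinwart and Scovel(2012)]{steinwart}
I.~Steinwart and C.~Scovel. Mercer's theorem on general domains: on the interaction between measures, kernels, and RKHSs. \emph{Constructive Approximation}, 35:363--417, 2012.

\end{thebibliography}

\end{document}
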